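\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Spurious Local Minima of Rate-Normalized\\ Lattice Codes for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dithered lattice quantizers reduce the communication load of federated learning (FL). The OLALa framework trains their generator matrices by gradient steps, rescaling each lattice so that at most $N$ codewords lie in the unit ball. We determine how much local optimality can guarantee for the resulting design objective, which is the distortion in the absence of overloading. In dimension two, we prove that every relatively compact open set of lattice shapes with null boundary contains $(c+o(1))N^2$ strict local minima, with an explicit $c>0$. Hence every planar lattice, however poor, is a limit of local minima as $N\to\infty$. In each fixed dimension $L\ge3$, we prove the corresponding law, with exponent $L(L+1)/2-1$, for $N$ outside a set of density zero. In the plane, the ratio between the worst local minimum and the global infimum is asymptotic to $3\sqrt3N/(10\pi)$. We also give a quadratic FL task on which, for all large $N$, a locally optimal planar lattice that is never overloaded increases the training error by any prescribed factor. These results concern the objective, and do not estimate how often a particular optimizer stops at its local minima.
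\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model from updates that users compute on their own data~\cite{mcmahan}. The updates are large and frequent, so they are usually quantized. Lattice quantizers with subtractive dither are well suited to this task. As long as they are not overloaded, their error has zero mean and does not depend on the input~\cite{zamir}. The lattice then enters the convergence analysis only through the second moment of its Voronoi cell~\cite{uveqfed}.

Classical lattice design minimizes this moment at a fixed cell volume~\cite{conway}, often by gradient methods~\cite{agrell}. Lang, Simhi, and Shlezinger~\cite{olala} proposed OLALa, in which every user learns a lattice during training. To meet a bit budget, they fix the \emph{number of lattice points in a ball} instead of the cell volume. Their analysis shows that the best convergence bound is obtained by globally minimizing the second moment under this normalization~\cite[Thm.~III.3]{olala}. Their algorithm, on the other hand, takes gradient steps. To extend the analysis to learned lattices, one would like to show that locally optimal lattices are nearly optimal.

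The normalization of~\cite{olala} divides by the length of the $k$th shortest lattice vector, with $k\approx N/2$ for $N$ codewords. For the shortest vector, local optimality at a fixed volume is the subject of Voronoi's theory of perfect and eutactic forms~\cite{martinet}. Larger $k$ arises in the study of eigenvalues of flat tori. There, Kao, Lai, and Osting~\cite{klo} found an explicit planar local optimizer for each $k$. Lagac\'e~\cite{lagace} studied the degeneration of global optimizers, and Kao, Osting, and Turner~\cite{kot} derived stationarity conditions and computed candidates up to dimension eight. In discrete geometry, Clarkson~\cite{clarkson} bounded from above the number of local minima of a linear function on a level of a hyperplane arrangement. Related bounds on the number of chambers in the $k$th Brillouin zone of a lattice appear in~\cite{brillouin}. To our knowledge, neither the asymptotic number of locally optimal lattices nor their distribution was known, for the objective of~\cite{olala} or for flat tori.

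In this work, we determine both on compact sets of shapes, for the non-overloaded distortion. For lattices of dimension $L$, the number of local minima grows like $N^{L(L+1)/2-1}$, and their limiting density is explicit and everywhere positive. For $L=2$, the dimension used in the experiments of~\cite{olala}, this holds along all $N$. For $L\ge3$, it holds outside a set of $N$ of density zero. We also find the asymptotic value of the worst planar local minimum, and show that poor local minima increase the actual error of FL. Thus no constant-factor guarantee for the lattices of~\cite{olala} can follow from local optimality alone.

The main difficulty is to treat a single value of $N$. A volume computation counts local minima over a long range of $N$, but the value to which each one belongs depends on the error term of a lattice point problem. We use the random sampling identity of Clarkson and of G\"artner and Welzl~\cite{clarkson,gartner} to show that, once ties are broken, the count cannot drop quickly from one value to the next. We then show that ties are rare. In the plane, this reduces to counting cyclic quadrilaterals with integer sides and diagonals.

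Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and discusses the results, Section~\ref{sec:examples} gives examples at practical rates, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

We write $Q[x]=x^TQx$ for a symmetric matrix $Q$. Symmetric $L\times L$ matrices carry the trace inner product and form a space of dimension $D=L(L+1)/2$. The dimension $L\ge2$ is fixed in all asymptotic statements, and $f\ll g$ means $f=O(g)$.

\section{System Model and Preliminaries}\label{sec:model}
We recall quantized FL in Subsection~\ref{ssec:fl}, and define the lattice design objective in Subsection~\ref{ssec:lattice}.

\subsection{Federated Learning}\label{ssec:fl}
A server seeks the minimizer $w_{\rm opt}$ of $F=\frac1U\sum_{u=1}^UF_u$, where $F_u$ is the loss of user $u$. In round $t$, user $u$ computes a gradient $x_t^u$ at the current model and sends a quantized version $\hat x_t^u$. The server sets
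\begin{equation}\label{eq:fl}
w_{t+1}=w_t-\frac{\eta_t}{U}\sum_{u=1}^U\hat x_t^u .
\end{equation}
Long gradients are quantized in blocks of length $L$. For smooth and strongly convex losses, the convergence bound of~\cite[Thm.~III.2]{olala} depends on non-overloaded quantizers only through their mean squared errors.

\subsection{Lattice Coding}\label{ssec:lattice}
An invertible matrix $G$ generates the lattice $G\Z^L$, with Gram matrix $Q=G^TG$ and Voronoi cell $\mathcal P_0$. The codebook consists of the lattice points in the open unit ball. Subtractive dithered quantization draws $d$ uniformly from $\mathcal P_0$, finds the codeword nearest to $x+d$, and subtracts $d$.

The quantizer is \emph{not overloaded} at $x$ if the lattice point nearest to $x+d$ is almost surely a codeword. This holds if $\|x\|+2\rho<1$, where $\rho$ is the covering radius. The error is then uniform on $\mathcal P_0$~\cite{zamir}. We denote its covariance matrix by $\Sigma$, so its mean square is
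\begin{equation}\label{eq:phi}
\phi(Q)=\tr\Sigma=\int_{[0,1]^L}\min_{z\in\Z^L}Q[x-z]\,dx .
\end{equation}

At rate $R$ there may be $N=\lfloor2^{LR}\rfloor$ codewords, that is, the origin and $k=\lfloor(N-1)/2\rfloor$ pairs $\pm Gz$. List the values $Q[z]$ in increasing order, once for each nonzero pair $\pm z$ in $\Z^L$, and let $m_k(Q)$ be the $(k+1)$th entry. The finest rescaling that meets the budget has Gram matrix $Q/m_k(Q)$, which we call \emph{normalized}.

\begin{definition}[Rate-normalized distortion]
The design objective is
\begin{equation}\label{eq:objective}
\cF_k(Q)=\phi(Q)/m_k(Q).
\end{equation}
It is a function on the space $\cX$ of \emph{shapes}, namely positive definite matrices modulo scaling.
\end{definition}

For even $N$, this is $L$ times the function $\cF(A,R)$ minimized in~\cite[Thm.~III.3]{olala}. Since a centered ball contains an odd number of lattice points, we read the radius in that definition as the first at which the count reaches $N$. Without overloading, $\cF_k$ is also the mean over the dither, per block, of the squared-error training loss of OLALa.

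\section{Limits of Local Lattice Learning}\label{sec:main}
We introduce local optima and their limiting measure in Subsection~\ref{ssec:traps}. The results are stated in Subsection~\ref{ssec:analysis} and discussed in Subsection~\ref{ssec:discussion}.

\subsection{Locally Optimal Lattices}\label{ssec:traps}
\begin{definition}[Trap]
A \emph{trap} is a strict local minimizer of $\cF_k$ on $\cX$. The number of traps in $\Omega\subset\cX$ is denoted $\tau_k(\Omega)$.
\end{definition}

OLALa produces $G$ as the output of a neural network. This does not remove local minima: under any continuous parameterization, parameters that produce a trap locally minimize the composed objective.

Identify $\cX$ with the matrices of determinant one, and let $\nu$ be the volume measure of the metric $\tr((Q^{-1}dQ)^2)$. Let $u_1,\dots,u_D$ be independent uniform unit vectors in $\R^L$. Let $J$ be the absolute determinant of the $D$ matrices $u_iu_i^T$ in orthonormal coordinates, and put
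\[
\omega(\Sigma)=\E\Big[J\cdot\mathbf 1\Big\{\Sigma=\sum_{i=1}^D\lambda_iu_iu_i^T\text{ for some }\lambda_i\ge0\Big\}\Big].
\]
This is unchanged by rotating or scaling the lattice, so we may define a measure on $\cX$ by
\begin{equation}\label{eq:mu}
d\mu=\frac{2\,(L/2)^D}{\sqrt L\,D!}\,\omega(\Sigma)\,d\nu .
\end{equation}

\subsection{Theoretical Analysis}\label{ssec:analysis}
\subsubsection{Number and Location of Traps}
Our main result is that $\mu$ describes the traps at high rates.

\begin{theorem}[Distribution of traps]\label{thm:main}
The density in \eqref{eq:mu} is positive everywhere. Let $\Omega\subset\cX$ be relatively compact with $\nu(\partial\Omega)=0$.
\begin{enumerate}
\item[(i)] For every $L\ge2$,
\[\limsup_{k\to\infty}\tau_k(\Omega)/k^{D-1}\le\mu(\Omega).\]
\item[(ii)] For $L=2$, with shapes parameterized by the basis $(1,0)$, $(x,y)$, $y>0$,
\begin{equation}\label{eq:planar}
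\lim_{k\to\infty}\frac{\tau_k(\Omega)}{k^2}=\mu(\Omega)=\frac1\pi\int_\Omega\frac{\det\Sigma}{(\tr\Sigma)^2}\,\frac{dx\,dy}{y^2}.
\end{equation}
\item[(iii)] For $L\ge3$ and every $\epsilon>0$, the integers $k$ with $\tau_k(\Omega)<(\mu(\Omega)-\epsilon)k^{D-1}$ have natural density zero.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The set $\Omega$ may be a small neighborhood of any shape. For $L=2$, every shape is therefore the limit of a sequence of traps, one for each large $k$. The number of traps in such a neighborhood grows as $2^{4R}$. They are not copies of one lattice in different bases, since $\Omega$ may lie inside a fundamental domain for changes of basis.

\subsubsection{The Worst Trap}
Theorem~\ref{thm:main} concerns compact sets of shapes. Over all planar shapes, the guarantee given by local optimality has the following exact growth.

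\begin{theorem}[Approximation ratio]\label{thm:worst}
Let $L=2$. For every $k\ge0$, the lattice with basis
\begin{equation}\label{eq:bad}
(a,0),\ \ (a/2,h),\qquad a=\tfrac1{k+1},\ \ h=\sqrt{1-a^2/4},
\end{equation}
is a trap, with $\cF_k=(2+a^2-h^{-2})/12$. As $k\to\infty$, the supremum of $\cF_k$ over its local minimizers tends to $1/12$, while $\inf_{\cX}\cF_k\sim5\pi/(18\sqrt3N)$. Their ratio is thus asymptotic to $\frac{3\sqrt3}{10\pi}N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:worst}.
\end{IEEEproof}

The shape \eqref{eq:bad} is the one found in~\cite{klo} for the eigenvalue problem. Its objective value does not tend to zero as the rate grows. All its codewords lie on a line, so it is overloaded by inputs off that line, and Theorem~\ref{thm:worst} is a statement about the design objective only.

\subsubsection{Federated Learning Convergence}
The traps of Theorem~\ref{thm:main} have small cells at high rates, so their objective value is their true distortion on inputs away from the boundary of the ball. Consider the task
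\begin{equation}\label{eq:task}
F_u(w)=\tfrac12\|w-c_u\|^2,\qquad w\in\R^2,
\end{equation}
where $\sum_uc_u=0$ and $\|c_u\|\le1/2$. Run \eqref{eq:fl} from $w_1=0$ with exact gradients, independent dithers, one normalized lattice, and any deterministic steps $\eta_t\in(0,1]$.

\begin{corollary}[Training error]\label{cor:fl}
For every $C>1$ and all sufficiently large $N$, there is a planar trap with the following properties. It is never overloaded on the task \eqref{eq:task}. In every round $t\ge2$, its excess risk $\E F(w_t)-F(w_{\rm opt})$ is at least $C$ times that of the normalized hexagonal lattice with the same budget.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:fl}.
\end{IEEEproof}

\subsection{Discussion}\label{ssec:discussion}
The traps are created by the normalization. On compact sets of planar shapes, \eqref{eq:gauss} below gives
\begin{equation}\label{eq:smooth}
N\cF_k(Q)=\pi\,\phi(Q)/\sqrt{\det Q}+O(N^{-2/3}).
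\end{equation}
The main term is the classical volume-normalized objective. The remainder is small, but it has corners wherever several lattice points meet the unit sphere together. This suggests training the shape at a fixed volume and imposing the codeword budget afterwards. On compact sets, \eqref{eq:smooth} bounds the cost of this substitution by a factor $1+O(N^{-2/3})$.

Because the remainder is small, finite steps or noise may carry an optimizer out of a trap. We do not estimate basins of attraction, and we do not analyze the loss under overloading. Our results therefore do not contradict the experiments of~\cite{olala}. They show that a guarantee for such training must use more than local optimality. Whether the exceptional set in Theorem~\ref{thm:main}(iii) can be removed remains open.

The proof of Theorem~\ref{thm:main} uses only that $\phi$ is concave and homogeneous of degree one, with a continuous positive definite gradient. For $L=2$, it also uses strict concavity along non-radial segments, away from a closed null set of shapes. It therefore applies to $(\det Q)^{1/L}$, with $\Sigma$ replaced by the identity. Now $4\pi^2m_k(Q)$ is the $(2k+1)$th nonzero Laplace eigenvalue of the flat torus whose dual lattice has Gram matrix $Q$. Hence, among flat two-dimensional tori of unit area, the number of strict local maximizers of this eigenvalue in $\Omega$, divided by $k^2$, tends to $\frac1{4\pi}\int_\Omega dx\,dy/y^2$.

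\section{Numerical Examples}\label{sec:examples}
Poor traps already occur at the rates used in~\cite{olala}. Table~\ref{tab} compares \eqref{eq:bad} with the hexagonal form $z_1^2+z_1z_2+z_2^2$, for which $\phi=5/36$. The entries are evaluations of closed formulas.

\begin{table}[h]
\centering
\caption{The trap \eqref{eq:bad} and the hexagonal lattice.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Rate $R$ & $2$ & $2.5$ & $3$ & $3.5$\\
\midrule
$k$ & $7$ & $15$ & $31$ & $63$\\
$m_k$, hexagonal & $4$ & $9$ & $19$ & $37$\\
$\cF_k$, hexagonal & $0.0347$ & $0.0154$ & $0.00731$ & $0.00375$\\
$\cF_k$, trap & $0.0843$ & $0.0836$ & $0.0834$ & $0.0833$\\
Ratio & $2.4$ & $5.4$ & $11.4$ & $22.2$\\
\bottomrule
\end{tabular}
\end{table}

For a less elongated example at $R=3$, take
\[Q[z]=(3z_1^2+3z_1z_2+17z_2^2)/147 .\]
There are $6+14+11=31$ pairs with $Q[z]<1$, in the rows $z_2=0,1,2$. Equality holds at $(7,0)$, $(-1,3)$, and $(-2,3)$. This form is a trap, as verified in Appendix~\ref{app:worst}. Its covering radius is below $0.174$, so it is not overloaded for $\|x\|\le0.65$. Its distortion is $0.0109$, which is $49\%$ above that of the hexagonal lattice.

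\section{Conclusions}\label{sec:conclusions}
We studied the non-overloaded distortion of a lattice rescaled to a fixed number of codewords. Its local minima follow an explicit, everywhere positive density, at all high rates in the plane and for almost all large codebook sizes in higher dimensions. In the plane, the worst local minimum loses a factor linear in the codebook size. The optimality result behind OLALa therefore does not extend from global to local minimizers, even up to a constant factor.

\appendices
\section{Additional Notations}
By \eqref{eq:phi}, $\phi$ is concave and homogeneous of degree one, and we set $\phi(0)=0$. For $Q\succ0$, the minimizer in \eqref{eq:phi} is unique for almost every $x$. Thus $\phi$ is differentiable, and hence continuously differentiable, with gradient
\[S(Q)=\int_{\mathcal V(Q)}xx^T\,dx\succ0,\qquad\mathcal V(Q)=G^{-1}\mathcal P_0 .\]
The gradient is invariant under scaling, and $\Sigma=GS(Q)G^T$.

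From now on, nonzero integer vectors are taken up to sign unless they are listed in an ordered tuple. Let $j(Q)$ be the number of $z$ with $Q[z]<1$, and let $\cT(Q)$ be the set of $z$ with $Q[z]=1$. Let $v(Q)$ be the volume of the ellipsoid $\{x:Q[x]\le1\}$. Uniformly on compact sets of shapes,
\begin{equation}\label{eq:gauss}
2j(Q),\ \ 2j(Q)+2|\cT(Q)|\ =\ v+O(1+v^\theta),\quad v=v(Q).
\end{equation}
Comparison with unit cubes gives $\theta=1-1/L$. For $L=2$, the classical bound for lattice points in ellipses of bounded eccentricity gives $\theta=1/3$~\cite{huxley}.

For a set $B$ of vectors, $\cone B$ is the set of nonnegative combinations of the matrices $zz^T$, $z\in B$. A \emph{frame} is a set $B$ of $D$ integer vectors for which these matrices are linearly independent. It determines a unique symmetric $Q_B$ with $Q_B[z]=1$ for all $z\in B$. The following is the analog of Voronoi's criterion.

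\begin{lemma}\label{lem:criterion}
Let $Q\succ0$ and $j(Q)=k$. If $\cT(Q)$ contains a frame $B$ with $S(Q)\in\inte\cone B$, then $Q$ is a trap of $\cF_k$.
\end{lemma}
\begin{IEEEproof}
For small $H$, $m_k(Q+H)=1+\min_{z\in\cT(Q)}H[z]$. A nearby shape thus has a normalized representative $Q+H$ with $H$ small and $H[z]\ge0$ on $B$. Write $S(Q)=\sum_B\lambda_zzz^T$ with all $\lambda_z>0$. Since $B$ is a frame, $\tr(S(Q)H)=\sum_B\lambda_zH[z]\ge c\|H\|$ for some $c>0$. Hence $\phi(Q+H)>\phi(Q)$ for small $H\ne0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Represent shapes by matrices of trace one. Fix a closed $(D-1)$-dimensional simplex $\Delta\subset\cX$, and let $\cC$ be the closed convex cone over it. Constants may depend on $\Delta$. We call a frame $B$
\begin{itemize}
\item \emph{admissible} if $Q_B\in\cC$ and $S(Q_B)\in\cone B$;
\item \emph{firm} if it is admissible and $S(Q_B)\in\inte\cone B$;
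\item \emph{simple} if $\cT(Q_B)=B$.
\end{itemize}
The next three lemmas are proved in Appendices~\ref{app:volume}--\ref{app:plane}.

\begin{lemma}\label{lem:volume}
The density of $\mu$ is positive, and for $L=2$ it is the one in \eqref{eq:planar}. The number of admissible frames with $v(Q_B)\le2K$ is $(\mu(\Delta)/D+o(1))K^D$. All but $o(K^D)$ of them are firm and have $Q_B\in\inte\cC$.
\end{lemma}

\begin{lemma}\label{lem:simple}
All but $o(K^D)$ of the admissible frames with $v(Q_B)\le2K$ are simple.
\end{lemma}

\begin{lemma}\label{lem:plane}
Let $L=2$, let $\Delta$ contain no rectangular lattice, and fix $C>0$. All but $o(k^2)$ of the admissible frames with $|v(Q_B)-2k|\le Ck^{1/3}$ are firm and simple.
\end{lemma}

\emph{Step 1: breaking ties.}
Let $K$ be large. Let $\cW$ be the set of $z$ with $\|z\|<cK^{1/L}$, and put $n=|\cW|=O(K)$. The nonzero elements of $\cC$ have bounded condition number. We can therefore choose $c$ so that $n>2K+D$ and the following holds.
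\begin{itemize}
\item[$(*)$] If $Q\in\cC$ and at most $2K$ elements of $\cW$ have $Q[z]<1$, then every $z$ with $Q[z]\le1$ lies in $\cW$.
\end{itemize}
Put $\cK=\{Q\in\cC:\tr Q\le c'\}$. The constant $c'$ is chosen to exceed the trace of every $Q\in\cC$ with $\cT(Q)\ne\emptyset$.

For small $\varepsilon>0$, let $\psi(Q)=\phi(Q)-\varepsilon\|Q\|^2$, which is strictly concave. Choose thresholds $b_z\in(1,1+\varepsilon)$ for $z\in\cW$. For a frame $B\subset\cW$, let $\tilde Q_B$ solve $Q[z]=b_z$, $z\in B$. For $\cR\subset\cW$, let $Q(\cR)$ be the unique \emph{maximizer} of $\psi$ on the nonempty compact convex set
\[\{Q\in\cK:\ Q[z]\le b_z\text{ for all }z\in\cR\}.\]
Almost every choice of thresholds has the following properties, which we assume.
\begin{enumerate}
\item[(G1)] $Q(\cR)[z]\ne b_z$ whenever $z\in\cW\setminus\cR$.
\item[(G2)] Hyperplanes $Q[z]=b_z$ with linearly dependent normals have no common point.
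\item[(G3)] No $\tilde Q_B$ lies on $\partial\cK$.
\end{enumerate}
Here (G1) follows from Fubini's theorem, since $Q(\cR)$ does not depend on $b_z$.

Call a frame $B\subset\cW$ \emph{active} if $\tilde Q_B\in\inte\cK$ and $\nabla\psi(\tilde Q_B)\in\cone B$. Its \emph{level} is the number of $z\in\cW$ with $\tilde Q_B[z]<b_z$. Let $g_\ell$ be the number of active frames of level $\ell$.

There are finitely many frames in $\cW$. So, for all $\varepsilon$ small enough in terms of $K$, every active frame is admissible, and every firm frame in $\cW$ with $Q_B\in\inte\cC$ is active. Strict inequalities $Q_B[z]\gtrless1$ also persist. By $(*)$, the level $\ell$ of an active frame then satisfies
\begin{equation}\label{eq:level}
j(Q_B)\le\ell\le j(Q_B)+|\cT(Q_B)|-D
\end{equation}
whenever $\ell\le2K$ or $j(Q_B)\le2K$. Moreover, every admissible frame with $j(Q_B)\le2K$ lies in $\cW$. Lemma~\ref{lem:volume} and \eqref{eq:gauss} now give
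\begin{equation}\label{eq:cumulative}
\sum_{\ell\le tK}g_\ell=\frac{\mu(\Delta)}{D}(tK)^D+o(K^D),\qquad0\le t\le2.
\end{equation}
The error is uniform in $t$ by monotonicity, and its bound does not depend on the perturbation.

\emph{Step 2: the count cannot drop quickly.}
We use the sampling argument of~\cite{clarkson,gartner}. Call $B\subset\cW$ \emph{binding} if $Q(B)[z]=b_z$ for all $z\in B$. By (G2), such a set has at most $D$ elements. By (G3) and the Karush--Kuhn--Tucker conditions, the binding sets of size $D$ are exactly the active frames.

Each $\cR\subset\cW$ contains exactly one binding set $B$ for which $Q(B)$ satisfies all the constraints of $\cR$. For existence, take the constraints of $\cR$ that are tight at $Q(\cR)$; dropping the others does not change the optimum of a convex program. For uniqueness, any such $B$ has $Q(B)=Q(\cR)$, and by (G1) it consists of all the constraints that are tight at this point.

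Let $u(B)$ count the $z\in\cW$ with $Q(B)[z]>b_z$. Include each $z$ in $\cR$ independently with probability $1-x$. The preceding paragraph gives the polynomial identity
\[\sum_{B\text{ binding}}(1-x)^{|B|}x^{u(B)}=1 .\]
An active frame of level $\ell$ has $u(B)=n-D-\ell$. Dividing by $(1-x)^{D-1}$ gives
\begin{multline*}
(1-x)\sum_\ell g_\ell\,x^{n-D-\ell}\\
=\frac1{(1-x)^{D-1}}-\sum_{\substack{B\text{ binding}\\|B|<D}}\frac{x^{u(B)}}{(1-x)^{D-1-|B|}} .
\end{multline*}
Every subtracted series has nonnegative coefficients. Comparing the coefficients of $x^{n-D-\ell}$ yields
\begin{equation}\label{eq:drop}
g_\ell-g_{\ell+1}\le\binom{n-\ell-2}{D-2}\le n^{D-2},\quad0\le\ell\le2K .
\end{equation}

Let $K/2\le k\le K$ and $h=\lfloor\delta K\rfloor$, with $\delta\in(0,1/2)$ fixed. By \eqref{eq:drop},
\[\frac1h\sum_{\ell=k-h+1}^{k}g_\ell-hn^{D-2}\le g_k\le\frac1h\sum_{\ell=k+1}^{k+h}g_\ell+hn^{D-2}.\]
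By \eqref{eq:cumulative}, both sides equal $\mu(\Delta)k^{D-1}+(O(\delta)+o(1))K^{D-1}$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:each}
g_k=\mu(\Delta)k^{D-1}+o(K^{D-1}),
\end{equation}
uniformly for $K/2\le k\le K$ and over the perturbations allowed in Step 1.

\emph{Step 3: upper bound.}
Let $k\le K$, and let $Q_0$ be a normalized trap with shape in $\inte\Delta$. Note that $j(Q)\le k$ is equivalent to $m_k(Q)\ge1$. Thus $Q_0$ is the unique minimizer of $\phi$ on $\{Q\in\mathcal U:j(Q)\le k\}$, for a small closed ball $\mathcal U\subset\inte\cK$ around $Q_0$. By $(*)$, we may assume that only vectors in $\cW$ contribute to $j$ on $\mathcal U$.

Minimize $\psi$ over those $Q\in\mathcal U$ for which at most $k$ elements of $\cW$ have $Q[z]<b_z$. This compact set lies in the previous one and contains $(1+\varepsilon)Q_0$. A minimizer $\tilde Q$ therefore tends to $Q_0$ as $\varepsilon\to0$, and eventually lies in $\inte\mathcal U$.

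Let $B=\{z\in\cW:\tilde Q[z]=b_z\}$, whose normals are independent by (G2). If $|B|<D$, we can move from $\tilde Q$ in both directions along a line and remain feasible. The same is true if fewer than $k$ vectors have $\tilde Q[z]<b_z$, because one equation of $B$ can then be released. Both cases contradict strict concavity. So $B$ is a frame of level $k$. Increasing one value $Q[z]$, $z\in B$, while fixing the others is also feasible. Hence $\nabla\psi(\tilde Q)\in\cone B$, and $B$ is active.

For any finite family of traps, we can use disjoint balls and a common $\varepsilon$. The family then has at most $g_k$ members. Taking $K=k$ in \eqref{eq:each} gives
\begin{equation}\label{eq:upper}
\tau_k(\inte\Delta)\le(\mu(\Delta)+o(1))k^{D-1}.
\end{equation}

\emph{Step 4: lower bound.}
Let $e_k$ count the active frames of level $k$ that are not both firm and simple. Every other active frame of level $k$ has $j(Q_B)=k$ by \eqref{eq:level}, and gives a trap by Lemma~\ref{lem:criterion}. These traps are distinct, because $Q_B$ is normalized and $B=\cT(Q_B)$. Thus $\tau_k(\Delta)\ge g_k-e_k$.

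By Lemmas~\ref{lem:volume} and~\ref{lem:simple}, $\sum_{k\le K}e_k=o(K^D)$. For each $\epsilon>0$, all but $o(K)$ integers $k\in[K/2,K]$ therefore satisfy
\begin{equation}\label{eq:lower}
\tau_k(\Delta)\ge(\mu(\Delta)-\epsilon)k^{D-1}.
\end{equation}
So the exceptions to \eqref{eq:lower} have density zero.

For $L=2$, \eqref{eq:gauss} and \eqref{eq:level} show that an active frame of level $k$ has $v(Q_B)=2k+O(k^{1/3})$. If $\Delta$ contains no rectangular lattice, Lemma~\ref{lem:plane} gives $e_k=o(k^2)$. Then \eqref{eq:lower} holds for all large $k$.

\emph{Step 5: general sets.}
The closure of $\Omega$ is covered by the interiors of finitely many simplices of total measure at most $\mu(\Omega)+\epsilon$. Hence \eqref{eq:upper} gives (i). The interior of $\Omega$ contains finitely many disjoint closed simplices of total measure at least $\mu(\Omega)-\epsilon$. For $L=2$, they can be chosen to avoid the rectangular lattices, which form a locally finite union of curves. Now \eqref{eq:lower} gives (ii) and (iii).\hfill$\blacksquare$

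\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
For $0<a\le1$ and $h^2=1-a^2/4$, the lattice with basis $(a,0),(a/2,h)$ has the Voronoi cell
\[|x|\le a/2,\qquad a|x|+2h|y|\le1 .\]
Integration shows that $\Sigma$ is diagonal, with
\[\Sigma_{11}=\frac{a^2}{h^2}\Big(\frac1{12}-\frac{a^2}{32}\Big),\qquad\Sigma_{22}=\frac1{12h^2}-\frac{a^2}{24}.\]
The trace is $(2+a^2-h^{-2})/12$. The bracket is at least $5/96$ and $\Sigma_{22}\le1/9$, so
\begin{equation}\label{eq:eutactic}
\Sigma_{11}>\frac{a^2}{4h^2}\Sigma_{22}.
\end{equation}

For $a=1/(k+1)$, the nonzero points in the open unit disk are $\pm(ia,0)$, $1\le i\le k$. The points $(1,0)$ and $(\pm a/2,h)$ lie on the unit circle. By \eqref{eq:eutactic}, $\Sigma$ is a combination of their three rank-one matrices with positive coefficients. Lemma~\ref{lem:criterion} shows that \eqref{eq:bad} is a trap, and its value tends to $1/12$.

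The last example of Section~\ref{sec:examples} is, up to scale, the lattice above with $a^2=3/17$. Its boundary points are $(7a,0)$ and $(\pm a/2,3h)$. The required inequality is $\Sigma_{11}>a^2\Sigma_{22}/(36h^2)$, which follows from \eqref{eq:eutactic}.

Now let $Q$ be any normalized local minimizer. Suppose all $z$ with $Q[z]\le1$ lay on a line. Subtracting a small multiple of the square of a linear form vanishing on that line would preserve $m_k$ and decrease $\phi$, which is impossible. So the successive minima satisfy $\lambda_1\le\lambda_2\le1$. They are attained by a basis, whose Gram--Schmidt rectangle is a fundamental domain. Hence $\phi(Q)\le(\lambda_1^2+1)/12$. The closed unit disk contains at least $2k+3$ lattice points, so disk packing gives $2k+3\le(1+2/\lambda_1)^2$. Thus $\phi(Q)\le1/12+O(1/k)$.

Finally, \eqref{eq:smooth} gives $\cF_k\sim5\pi/(18\sqrt3N)$ for the hexagonal lattice. Let $Q$ be normalized and at least as good. If $y$ is a deep hole, the distances from $x$ and from $x+y$ to the lattice sum to at least $\rho$. Averaging over $x$ gives $\rho\le2\sqrt{\phi(Q)}=o(1)$. The cells of the codewords cover the open disk of radius $1-\rho$, so $N\sqrt{\det Q}\ge\pi(1-\rho)^2$. The optimality of the hexagonal lattice at fixed volume states that $\phi(Q)\ge\frac5{18\sqrt3}\sqrt{\det Q}$~\cite[Ch.~2]{conway}. This gives the matching lower bound.\hfill$\blacksquare$

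\section{Proof of Corollary~\ref{cor:fl}}\label{app:fl}
Suppose the normalized lattice has $\rho<1/6$. If $\|w_t\|\le\rho$, each gradient has norm at most $1/2+\rho$, so there is no overloading. Then $w_{t+1}=(1-\eta_t)w_t-\eta_t\bar e_t$, where $\bar e_t$ is the average of $U$ independent uniform points of $\mathcal P_0$. It follows that $\|w_{t+1}\|\le\rho$. By induction,
\[\E F(w_t)-F(w_{\rm opt})=\tfrac12\E\|w_t\|^2=\frac{s_t}{2U}\,\cF_k(Q),\]
where $s_1=0$ and $s_{t+1}=(1-\eta_t)^2s_t+\eta_t^2$.

The function $\phi(Q)/\sqrt{\det Q}$ is continuous and unbounded. Choose a small open ball $\Omega$ on which it exceeds $2C$ times its hexagonal value. For all large $N$, Theorem~\ref{thm:main}(ii) provides a trap in $\Omega$. Both this trap and the hexagonal lattice have $\rho=O(N^{-1/2})$, and \eqref{eq:smooth} completes the proof.\hfill$\blacksquare$

\section{Deferred Proof of Lemma~\ref{lem:volume}}\label{app:volume}
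\emph{Positivity.}
For any frame $B$, the matrix $\sum_Bzz^T$ is positive definite. A linear change of variables carries it to $\Sigma$. So $\Sigma$ is interior to the cone of some $D$ real vectors. This is an open condition on the vectors, and hence $\omega(\Sigma)>0$.

\emph{The count.}
Extend the definitions of $Q_B$ and of admissibility to real tuples $x=(x_1,\dots,x_D)$. Let $\mathcal E\subset\R^{LD}$ be the bounded set of admissible tuples with $v(Q_x)\le2$. Each frame to be counted gives $2^DD!$ integer points of $K^{1/L}\mathcal E$.

We use a change of variables of Blaschke--Petkantschin type. The Jacobian of $Q\mapsto(Q[x_i])_i$ is the absolute determinant $J(x)$ of the matrices $x_ix_i^T$. With $\delta_0$ the Dirac measure, the coarea formula gives
\[dx=J(x)\prod_{i=1}^D\big(\delta_0(Q[x_i]-1)\,dx_i\big)\,dQ .\]
Put $x_i=Q^{-1/2}u_i$. Each factor of the product becomes $Lv(Q)/2$ times the uniform law of $u_i$. Also, $J(x)=(\det Q)^{-(L+1)/2}J(u)$. The measure $(\det Q)^{-(L+1)/2}dQ$ is the volume of the metric $\tr((Q^{-1}dQ)^2)$. For $Q=e^tQ_1$ with $\det Q_1=1$, it equals $\sqrt L\,dt\,d\nu$, and $|dv/v|=(L/2)|dt|$. Therefore
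\[\operatorname{vol}\mathcal E=\frac2{\sqrt L}\int_0^2\Big(\frac{Lv}2\Big)^D\frac{dv}v\int_\Delta\omega\,d\nu=2^DD!\,\frac{\mu(\Delta)}D .\]

The same formula shows that the conditions $v=2$, $Q_x\in\partial\cC$, and $S(Q_x)\in\partial\cone x$ define null sets. For the last one, note that for fixed $\Sigma$ the determinant of $\Sigma,u_1u_1^T,\dots,u_{D-1}u_{D-1}^T$ is a nonzero polynomial, homogeneous in each $u_i$. Removing these sets from $\mathcal E$ leaves an open set. Taking the closure of $\mathcal E$ adds only points of the null set $\{J(x)=0\}$. Both counting claims now follow from Riemann sums.

\emph{The planar density.}
Let $u_i$ have angle $\theta_i/2$. In orthonormal coordinates, $u_iu_i^T=2^{-1/2}(1,p_i)$ with $p_i=(\cos\theta_i,\sin\theta_i)$. Likewise $\Sigma/\tr\Sigma=2^{-1/2}(1,s)$, where $r=\|s\|$ satisfies $1-r^2=4\det\Sigma/(\tr\Sigma)^2$. Thus $\omega=A/\sqrt2$, where $A$ is the expectation of the area of the triangle $p_1p_2p_3$ times the indicator that it contains $s$.

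This product equals the signed area times the winding number about $s$. The winding number is $1/(2\pi)$ times the sum of the signed angles subtended at $s$ by the three sides. Averaging the signed area over $p_3$ and using symmetry,
\[A=\frac3{2\pi}\,\E\big[\tfrac12\sin(\theta_2-\theta_1)\,\angle(p_1,s,p_2)\big].\]
Fix $\theta=\theta_2-\theta_1\in(0,\pi)$. The arc from $p_1$ to $p_2$ is seen from $s$ under an angle with mean $\theta$. The signed angle is smaller by $2\pi$ exactly when $s$ lies between the arc and its chord. With $h=\cos(\theta/2)$, this has probability $\frac1\pi\arccos(h/r)$ if $h<r$, and zero otherwise. Hence
\begin{align*}
A&=\frac3{4\pi^2}\Big(\int_0^\pi\theta\sin\theta\,d\theta-\int_0^r8h\arccos\frac hr\,dh\Big)\\
&=\frac{3(1-r^2)}{4\pi}.
\end{align*}
Since $d\nu=2\,dx\,dy/y^2$, formula \eqref{eq:mu} becomes $d\mu=(A/3)\,dx\,dy/y^2$, as in \eqref{eq:planar}.\hfill$\blacksquare$

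\section{Deferred Proof of Lemma~\ref{lem:simple}}\label{app:simple}
We use Ekedahl's sieve in the form of~\cite[Lemma~5.1]{poonen}. For two integer polynomials that are coprime over $\mathbb Q$, the upper density of the integer points at which they share a prime factor $p\ge P$ tends to zero as $P\to\infty$.

For the frames in question, $\cT(Q_B)\subset[-r,r]^L$ with $r=O(K^{1/L})$. It suffices to show that $o(r^{LD})$ tuples $(z_1,\dots,z_D)$ in this box form a frame $B$ with a further vector $z_0\in\cT(Q_B)$ in the box.

Let $\chi(z)\in\Z^D$ list the quadratic monomials in $z$, and let $M$ have rows $\chi(z_i)$. Put $\delta=\det M$ and $q=\operatorname{adj}(M)\mathbf 1$. Then $Q_B[z]=q^T\chi(z)/\delta$. Let $g$ be the greatest common divisor of the entries of $q$. It divides $\delta=q^T\chi(z_1)$.

The polynomials $\delta$ and $q_1$ are coprime. Indeed, $\delta$ is homogeneous in each $z_i$, and so is any factor $f$ of it. The polynomial $q_1$ is a sum of $D$ nonzero cofactors. The $i$th has degree zero in $z_i$ and degree two in each other vector. These multidegrees are distinct, so if $f$ divides $q_1$, it divides every cofactor. It then involves none of the $z_i$.

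For a fixed prime $p$, the density of tuples with $p^e\mid\delta$ tends to zero as $e\to\infty$, since the zero set of $\delta$ in $\Z_p^{LD}$ is null. Together with the sieve, this shows that $g$ is bounded outside a set of arbitrarily small upper density. The real zero set of $\delta$ is null as well. So, after discarding an arbitrarily small fraction of the tuples, we may assume that $g\le C$ and $|\delta|\ge r^{2D}/C$ for a constant $C$.

Suppose that $z_0$ exists, and let $M_i$ be $M$ with row $i$ replaced by $\chi(z_0)$. Then $M_i(q/g)=(\delta/g)\mathbf 1$. Multiply by $\operatorname{adj}(M_i)$. Since $q/g$ is primitive, $\delta/g$ divides $\det M_i$. By Cramer's rule,
\[z_0z_0^T=\sum_ic_iz_iz_i^T,\qquad c_i=\frac{\det M_i}\delta\in\frac1g\Z,\quad c_i=O(C).\]
Thus $(c_i)$ lies in a finite set that does not depend on $r$. Also $\sum_ic_i=Q_B[z_0]=1$ and $z_0\ne\pm z_i$, so two coefficients $c_i,c_j$ are nonzero.

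The leading $2\times2$ minor of $\sum_ic_iz_iz_i^T$ vanishes at our tuple. It is a nonzero polynomial: take $z_i,z_j$ to be the first two coordinate vectors and the others to be zero. Each choice of $(c_i)$ therefore accounts for $O(r^{LD-1})$ tuples.\hfill$\blacksquare$

\section{Deferred Proof of Lemma~\ref{lem:plane}}\label{app:plane}
We first prove two counting bounds. Here $\epsilon>0$ is arbitrary and may change from line to line. We use the divisor bound and the following standard consequence~\cite[Lemma~3.5]{vw}. For nonzero integers $\alpha,\beta,\gamma$, the number of solutions of
\begin{equation}\label{eq:binary}
\alpha x^2+\beta y^2=\gamma,\qquad1\le x,y\le X,
\end{equation}
is $O(|\alpha\beta\gamma X|^\epsilon)$. The system in the next lemma goes back to Bini, and its parametric solutions are known; see~\cite{choudhry}. We need a bound on the number of solutions with exponent below two.

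\begin{lemma}\label{lem:paucity}
The system
\[x_1x_2x_3=y_1y_2y_3,\qquad\sum_ix_i^2=\sum_iy_i^2\]
has $O(X^{19/10+\epsilon})$ solutions in positive integers at most $X$ in which $(y_i)$ is not a permutation of $(x_i)$.
\end{lemma}
\begin{IEEEproof}
We have $x_i\ne y_j$ for all $i,j$, since otherwise the two remaining pairs would coincide. Summing over a common factor, it suffices to count solutions whose six entries have greatest common divisor one.

By symmetry, let $x_1$ be the largest entry. Since $x_1\mid y_1y_2y_3$, we may assume that $g=\gcd(x_1,y_1)\ge x_1^{1/3}$. Write $x_1=ga$ and $y_1=gb$. Then $\gcd(a,b)=1$, $b<a\le X^{2/3}$, and $ax_2x_3=by_2y_3$. Factor $a=a_2a_3$ and $b=b_2b_3$ with $a_i\mid y_i$ and $b_i\mid x_i$. The four quotients form a $2\times2$ matrix of rank one, so
\[x_2=\lambda b_2ps,\ \ x_3=\lambda b_3qt,\ \ y_2=\lambda a_2pt,\ \ y_3=\lambda a_3qs\]
with $\gcd(p,q)=\gcd(s,t)=1$. In particular, $pqst\le X^2/(a\lambda^2)$. The second equation becomes $g^2(a^2-b^2)=\lambda^2\Phi$, where
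\begin{align*}
\Phi&=p^2(a_2^2t^2-b_2^2s^2)+q^2(a_3^2s^2-b_3^2t^2)\\
&=t^2(a_2^2p^2-b_3^2q^2)+s^2(a_3^2q^2-b_2^2p^2).
\end{align*}
All four brackets are nonzero because $x_i\ne y_j$. Since $\gcd(g,\lambda)=1$, the number $M=(a^2-b^2)/\lambda^2$ is an integer, and
\begin{equation}\label{eq:Phi}
g^2M=\Phi .
\end{equation}
Given $(a,b)$, there are $O(X^\epsilon)$ choices of $a_i,b_i,\lambda$.

Suppose first that $a\le X^{1/5}$. The three smallest of $p,q,s,t$ have product at most $X^{3/2}$, so there are $O(X^{3/2+\epsilon})$ choices for them. Then \eqref{eq:Phi} is an equation of type \eqref{eq:binary} in $g$ and the fourth variable. This case contributes $O(X^{2/5+3/2+\epsilon})$ solutions.

Now let $a>X^{1/5}$. By \eqref{eq:Phi} and the identity
\[a_2^2\Phi=(a_2^2t^2-b_2^2s^2)(a_2^2p^2-b_3^2q^2)+(a^2-b^2)s^2q^2,\]
$M$ divides the product of the four numbers $a_2t\pm b_2s$ and $a_2p\pm b_3q$. Write $M=h_1h_2h_3h_4$, with each $h_i$ dividing the corresponding number. There are $O(X^\epsilon)$ such factorizations.

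These conditions place $(s,t)$ and $(p,q)$ in sublattices of $\Z^2$, of indices $I_1$ and $I_2$. The $a_i,b_i$ are units modulo $M$, and the map $(s,t)\mapsto(t+s,t-s)$ has image of index two. Hence $I_1\ge h_1h_2/2$ and $I_2\ge h_3h_4/2$, so
\[\frac{st}{I_1}\cdot\frac{pq}{I_2}\le Y^2,\qquad Y=\frac{2X}{\sqrt{a(a^2-b^2)}} .\]
One of the two factors is at most $Y$. Say it is the first; the other case is the same.

In each dyadic range of $s$, the possible points $(s,t)$ lie in a rectangle of area $2I_1Y$ with a corner at the origin. They are primitive, hence pairwise non-parallel. When they are ordered by angle, consecutive points span non-overlapping triangles with the origin, each of area at least $I_1/2$. So there are $O((1+Y)\log X)$ choices of $(s,t)$ in all. There are at most $X/a$ choices of $g$, and then \eqref{eq:Phi} is of type \eqref{eq:binary} in $(p,q)$.

Since $\sum_{b<a}(a^2-b^2)^{-1/2}=O(1)$, this case contributes
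\[\ll X^\epsilon\sum_{X^{1/5}<a\le X^{2/3}}\big(X+X^2a^{-3/2}\big)\ll X^{19/10+\epsilon}\]
solutions.
\end{IEEEproof}

Call a convex cyclic quadrilateral \emph{integral} if its sides and diagonals are integers. We count such quadrilaterals by their six labeled lengths, and denote the diameter of the circumcircle by $\kappa$.

\begin{lemma}\label{lem:quadrilaterals}
There are $O(X^{2+\epsilon})$ integral quadrilaterals with $\kappa\le X$. For fixed $C$, there are $O(X^{19/10+\epsilon})$ with $|\kappa-X|\le CX^{1/3}$.
\end{lemma}
\begin{IEEEproof}
Let $a,b,c,d$ be the sides in order, and let $p,q$ be the suitably labeled diagonals. Ptolemy's two theorems state that $pq=ac+bd$ and $p(ab+cd)=q(ad+bc)$. Expanding shows that the triples
\[(p+q,\ |a-c|,\ |b-d|),\qquad(|p-q|,\ a+c,\ b+d)\]
have equal sums of squares and equal products. By the triangle inequality, $p+q$ exceeds every entry of the second triple. If $a\ne c$ and $b\ne d$, all entries are positive, and Lemma~\ref{lem:paucity} gives $O(X^{19/10+\epsilon})$ quadrilaterals with $\kappa\ll X$.

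The others are isosceles trapezoids. With legs $c$, diagonals $e$, and bases $u,v$, they satisfy $e^2-c^2=uv$. The divisor bound now proves the first claim.

For the second, write $e-c=\alpha\beta$, $e+c=\gamma\delta$, $u=\alpha\gamma$, and $v=\beta\delta$ in positive integers. Exchanging $u$ and $v$ if necessary, we may take $\delta\le\gamma$. The angle between a diagonal and a base has cosine $(u+v)/(2e)$ and subtends a leg. The sine rule gives
\[4\kappa^2(\gamma^2-\beta^2)(\delta^2-\alpha^2)=(\gamma^2\delta^2-\alpha^2\beta^2)^2 .\]
As $\gamma\delta>\alpha\beta$, this implies $\alpha<\delta\ll\sqrt X$ and $\beta<\gamma\ll X/\delta$. If $|\kappa-X|\le CX^{1/3}$, then
\[(\gamma^2\delta^2-\alpha^2\beta^2)^2-4X^2(\gamma^2-\beta^2)(\delta^2-\alpha^2)=O(X^{10/3}).\]
The left side is a quartic in $\gamma$ with leading coefficient $\delta^4$. So $\gamma$ lies within $O(X^{5/6}/\delta)$ of one of its four complex roots. Each $\delta$ allows $O(X)$ pairs $(\alpha,\beta)$. The number of these trapezoids is therefore
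\[\ll\sum_{\delta\ll\sqrt X}X\big(1+X^{5/6}/\delta\big)\ll X^{11/6}\log X,\]
which is within the claimed bound.
\end{IEEEproof}

We can now prove Lemma~\ref{lem:plane}.

\emph{Frames that are not simple.}
Such a frame extends to four vectors of $\cT(Q)$, where $Q=Q_B$. Choose their signs and order so that the unit vectors $Q^{1/2}z_i$ have angles $0\le\theta_1<\dots<\theta_4<\pi$. Put $\kappa=(\det Q)^{-1/2}=v(Q)/\pi$. For $i<j$,
\[\det(z_i,z_j)=\kappa\sin(\theta_j-\theta_i).\]
These six integers are the distances between the points at angles $2\theta_i$ on a circle of diameter $\kappa$. They form an integral quadrilateral with $\kappa=X+O(X^{1/3})$, where $X=2k/\pi$.

Conversely, fix such a quadrilateral, and let $t$ be the greatest common divisor of its lengths. The lengths are the minors of the $2\times4$ matrix $(z_1,\dots,z_4)$, so they determine its row space. The rows generate a sublattice of index $t$ among the integer points of that space. There are $\sum_{d\mid t}d\ll t^{1+\epsilon}$ such sublattices. Each determines the matrix up to $\mathrm{SL}_2(\Z)$. Since $\Delta$ is compact, only $O(1)$ of these matrices have $Q\in\cC$. So the quadrilateral accounts for $O(t^{1+\epsilon})$ frames.

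By Lemma~\ref{lem:quadrilaterals}, the quadrilaterals with $t\le X^{1/20}$ account for $O(X^{39/20+\epsilon})$ frames. If $t>X^{1/20}$, divide the quadrilateral by $t$. The result is integral, with diameter in a dyadic range $[Y,2Y)$, where $1\le Y\ll X^{19/20}$. There are $O(Y^{2+\epsilon})$ such quadrilaterals. Each allows $O(1+X^{1/3}/Y)$ values of $t$, all of size $O(X/Y)$. The range thus accounts for $O(X^\epsilon(XY+X^{4/3}))$ frames. In total, $O(k^{39/20+\epsilon})=o(k^2)$ frames are not simple.

\emph{Simple frames that are not firm.}
Such a frame has two members with $S(Q_B)\in\cone\{z_1,z_2\}$. By concavity, $Q_B$ maximizes $\phi$ on the segment $\{Q\in\cC:Q[z_1]=Q[z_2]=1\}$.

This maximizer is unique. Indeed, if $\phi$ is affine between two points $Q,Q'$ of the segment, then almost every $x$ has the same minimizer in \eqref{eq:phi} for both. So $\mathcal V(Q)=\mathcal V(Q')$. This cell is a hexagon, because the lattices are not rectangular. The edge that it shares with its translate by $z$ has normal $Qz$, and also $Q'z$. Hence $Q^{-1}Q'$ has three pairwise non-parallel eigenvectors and is scalar, which forces $Q=Q'$.

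So $(z_1,z_2)$ determines $Q_B$, and hence $B=\cT(Q_B)$. The point $k^{-1/2}(z_1,z_2)$ lies within $o(1)$ of the compact set of all pairs $(Q^{-1/2}u_1,Q^{-1/2}u_2)$ with
\begin{gather*}
Q\in\cC,\qquad v(Q)=2,\qquad\|u_1\|=\|u_2\|=1,\\
Q^{1/2}S(Q)Q^{1/2}\in\cone\{u_1,u_2\}.
\end{gather*}
For each $Q$, the last condition defines a null set of $(u_1,u_2)$, as in Appendix~\ref{app:volume}. The compact set is thus the image of a null set under a smooth map between four-dimensional manifolds, and is null in $\R^4$. Its shrinking neighborhoods have volume tending to zero, so there are $o(k^2)$ possible pairs $(z_1,z_2)$.\hfill$\blacksquare$

\end{document}
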